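# Distributed Learning with a Byzantine Majority at the Rate of the Honest Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

A small trusted dataset makes distributed learning possible even if only a fraction $\alpha$ of the $m$ workers is honest. Existing high dimensional methods are designed for systems with more honest workers than parameters. With fewer workers, their squared error bounds exceed the error of the honest average by a factor $1/\alpha$. We prove that this loss cannot be avoided in general if workers reveal their local means at once, and that it disappears if they use their samples gradually. For mean estimation in dimension $d\gg m\ln^2m$, we give an aggregator with $O(\ln m)$ rounds that matches the honest average up to a factor $1+o(1)$. For convex learning with $n$ samples per worker and $N\le n$ trusted samples, we determine the minimax rate for every number of workers. In high dimensions it is $\sqrt{d/(\alpha mn)}+\sqrt{\ln(1/\alpha)/N}$. A polynomial time algorithm attains it whenever $m\le d$. Under the bipartite planted clique conjecture, this range cannot be extended to $m=d^{1+\Omega(1)}$. Our upper bounds need only second moments of the gradients.

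## 1 Introduction

In federated learning, a master trains a model by querying workers that keep their data locally (McMahan et al. 2017). The purpose of collaboration is statistical. If $h$ workers hold $n$ samples each, averaging estimates a $d$ dimensional gradient with squared error of order $d/(hn)$.

Byzantine workers, who may send arbitrary messages, threaten this gain. If they are a minority, robust aggregation protects the master (Blanchard et al. 2017; Yin et al. 2018), and the attack can be made to cost only a dimension-free additive term (Su and Xu 2018; Zhu et al. 2023). If they are a majority, the master needs trusted data of its own (Cao and Lai 2019; Xie, Koyejo and Gupta 2019).

Liu et al. (2023) treat a Byzantine majority and high dimensionality together. With $h=\alpha m$ honest workers, $N$ trusted samples and gradient covariance at most $\sigma^2I$, their Theorem 1 bounds the squared aggregation error, up to a constant factor and a remainder term, by
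$$\sigma^2\left(\frac{d}{\alpha^2mn}+\frac1{\alpha n}+\frac1{\alpha N}\right).\tag{1}$$
This is dimension-free if $m\gtrsim d/\alpha$. However, large models have far more parameters than workers, and then the first term dominates the second. It is $1/\alpha$ times the error of the honest average. For $h\le\sqrt m$ it is no better than the error of a single worker. Known efficient list-decoding methods for bounded covariance have the same loss.

In this paper, we show that the whole statistical value of the honest workers can be recovered.

- **Mean estimation.** A simple aggregator replaces $d/(\alpha^2mn)$ by $d/(\alpha mn)$. It is minimax optimal for $d\ge m\ln^2m$ (Theorems 1 and 2). It uses several rounds, and we prove that one round is not enough (Theorem 3).
- **Learning.** The aggregator extends to nonconvex problems (Theorem 4). For convex problems we find the minimax rate for every $m$ when $N\le n$, with no spurious logarithms. We attain it in polynomial time for $m\le d$, and give a reduction showing that this threshold is computational (Theorems 5 and 6).

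## 2 Preliminaries

### 2.1 Problem Statement of Byzantine Robust Distributed Learning

There is a master and there are $m$ workers. An unknown set $H\subseteq[m]$ of size $h=\alpha m$ is honest. It is fixed before the data are drawn, as in the additive contamination model of Liu et al. (2023). Each honest worker has $n$ samples and the master has $N$ samples, all drawn independently from a distribution $Q$. The goal is to minimize
$$F(w)=\mathbb E_{Z\sim Q}[f(w,Z)]$$
over $w\in\Omega\subseteq\mathbb R^d$. We write $w^*$ for a minimizer and $F^*$ for the infimum.

In each round, the master sends a point to some or all workers. An honest worker returns the average gradient over a batch of samples that it has not used before.

**Definition 1** (Rushing adversary). The adversary controls the workers outside $H$ and has unlimited computing power. It knows the protocol, $Q$, $H$ and everything that happened in earlier rounds. It also sees the honest replies of the current round before choosing its own. It does not see samples that have not been used yet.

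This is the usual adversary for Byzantine stochastic gradient descent (Alistarh, Allen-Zhu and Li 2018). All our upper bounds hold against it. Our lower bounds hold for arbitrary protocols, including those in which workers upload raw data.

### 2.2 Problem Statement of Semi-verified Mean Estimation

Estimating $\nabla F(w)$ at a fixed point is the following problem.

**Definition 2** (Semi-verified mean estimation). The samples are vectors in $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. In round $k$, the master receives $Y_{i,k}$ from each worker $i$. For $i\in H$, this is the mean of a fresh batch. The master must estimate $\mu$.

## 3 Semi-verified Mean Estimation

Let $K=\lfloor\log_2m\rfloor+1$. Workers use batches of size $n_0$ in round $0$ and of size $n_1$ in rounds $1,\dots,K$, where $n_0,n_1\ge1$ and $n_0+Kn_1\le n$.

**Algorithm 1: Anchored halving**

*Input:* replies $Y_{i,k}$ and anchor vectors $C_1,\dots,C_K$.

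1. Let $P_1$ be the orthogonal projection onto the span of $Y_{1,0},\dots,Y_{m,0}$, and let $p_1=m$.
2. For $k=1,\dots,K$:
   - Set $y_i=P_k(Y_{i,k}-C_k)$ and $A_k=\sum_{i:y_i\ne0}y_iy_i^T/\|y_i\|^2$.
   - Set $p_{k+1}=\lfloor p_k/2\rfloor$.
   - Let $P_{k+1}$ project onto the top $\min\{p_{k+1},\operatorname{rank}A_k\}$ eigenvectors of $A_k$.
3. Return $\hat\mu=\sum_{k=1}^K(P_k-P_{k+1})C_k$.

The steps work as follows.

(1) *Reduction to $m$ dimensions.* The span of the first replies contains the honest average. Restricting to it costs at most the error of that average.

(2) *Halving.* Normalization gives $\operatorname{tr}A_k\le m$ under any attack, so the discarded eigenvalues are at most $2m/p_k$. The next honest batches are independent of $P_k$, so their squared noise in its range is proportional to $p_k$. These two factors cancel, and no worker needs to be filtered out.

(3) *Anchors from the master.* The simplest choice of $C_k$ is the mean of $n_1$ fresh trusted samples.

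(4) *Anchors from the workers.* To save trusted data, draw $J=\lceil4/\alpha\rceil$ workers uniformly with replacement. Run Algorithm 1 once for each, using that worker's replies as anchors. This gives candidates $v_1,\dots,v_J$. Split the trusted data into $b=\lceil8\ln(25J^2)\rceil$ blocks of size $\lfloor N/b\rfloor$. For each direction $u=(v_j-v_l)/\|v_j-v_l\|$ with $v_j\ne v_l$, let $t_u$ be the median of the block means projected on $u$. Return the candidate $v_j$ that minimizes $\max_u|\langle v_j,u\rangle-t_u|$.

## 4 Theoretical Analysis

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. All proofs are in the appendix.

**Assumption 1.** $\Sigma\preceq\sigma^2I$.

### 4.1 Upper Bound

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) Let the anchors be fresh batch means of the master, with $Kn_1\le N$, or the replies of a fixed honest worker. Then*
$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{\operatorname{tr}\Sigma}{\alpha mn_0}+\frac{12K\sigma^2}{\alpha n_1}.\tag{2}$$

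*(b) Let $n\ge2K$, $N\ge b$, $n_0=\lfloor n/2\rfloor$ and $n_1=\lfloor n/(2K)\rfloor$. With probability at least $0.9$, the estimator of step (4) satisfies*
$$\|\hat\mu-\mu\|^2\lesssim\sigma^2\left(\frac{d+mK^2}{\alpha mn}+\frac{\ln(2/\alpha)}N\right).\tag{3}$$

The estimator in (a) does not need to know $\alpha$ or $\sigma$, and its leading constant is one. Suppose that $N\ge n$, $n/K\to\infty$ and $\operatorname{tr}\Sigma/(\sigma^2mK^2)\to\infty$. Take $n_0=n-Kn_1$ and let $Kn_1/n$ tend to zero slowly. Then (2) becomes
$$\mathbb E\|\hat\mu-\mu\|^2\le(1+o(1))\frac{\operatorname{tr}\Sigma}{hn}.$$
Here $\operatorname{tr}\Sigma/(hn)$ is exactly the error of a master who knows $H$ and averages over it. This holds however small $\alpha$ is.

### 4.2 Minimax Lower Bound

**Theorem 2.** *Let $\alpha\le1/2$. For every protocol there are $Q=\mathcal N(\mu,\sigma^2I)$, a set $H$ and an attack independent of the honest data such that, with probability at least $0.2$,*
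$$\|\hat\mu-\mu\|^2\gtrsim\sigma^2\left(\frac d{\alpha mn+N}+\frac{\min\{d,\ln(1/\alpha)\}}N\right).$$

Thus (3) is minimax optimal when $d\ge m\ln^2m$ and $N\le\alpha mn$. For larger $N$, the trusted mean alone is optimal.

The next theorem shows that using samples gradually is essential.

**Theorem 3.** *Let $\alpha\le1/16$, $h\ge\alpha^{-2}$ and $d\ge32$. Suppose that the adversary learns the mean of each honest worker's $n$ samples before it sends any message. It learns nothing about the trusted samples. For every protocol there are $Q=\mathcal N(\mu,\sigma^2I)$, a set $H$ and an attack such that, with probability at least $1/2$,*
$$\|\hat\mu-\mu\|^2\gtrsim\sigma^2\min\left\{\frac d{\alpha^2mn},\ \frac{\min\{d,\ln h\}}N\right\}.$$

A rushing adversary has this information whenever workers start by sending their full local means, as in Liu et al. (2023).

To compare the two settings, let $d\ge m\ln^2m$, let $n$ be large, and take $N\asymp hn\ln(1/\alpha)/d$. By Theorem 2, this is the smallest trusted set that permits error $\sigma^2d/(hn)$, and Theorem 1 attains that error. One round is worse by a factor of order at least $\min\{1/\alpha,\ln h/\ln(1/\alpha)\}$. For fixed $\alpha$ and large $m$, this is the full factor $1/\alpha$ in (1).

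## 5 Application in Distributed Learning under Byzantine Attack

We first use Algorithm 1, with anchors from the master, as the aggregator of gradient descent. All workers run in parallel.

**Theorem 4.** *Let $F$ be $L$-smooth on $\mathbb R^d$, let $\Delta=F(w_0)-F^*$, and let the stochastic gradients be unbiased and satisfy Assumption 1 at every point. Put $n'=\min\{n,N\}$ and*
$$\mathcal E=\sigma^2\left(\frac d{\alpha mn}+\frac{K^2}{\alpha n'}\right).$$
*Run $T\le n'/(2K)$ steps of length $1/L$, with $n_0=\lfloor n/(2T)\rfloor$ and $n_1=\lfloor n'/(2KT)\rfloor$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2L\Delta}T+48T\mathcal E.$$

If $T\asymp\sqrt{L\Delta/\mathcal E}$ is in the allowed range, the bound is of order $\sqrt{L\Delta\mathcal E}$. For $N\ge n$ and $d\ge mK^2$, this is the standard guarantee of stochastic gradient descent on the $hn$ honest samples with no attack.

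For convex losses we obtain sharp rates, without smoothness, by polling one worker at a time.

**Assumption 2.** The set $\Omega$ is closed and convex with diameter at most $R$, and $F$ is convex. At every $w\in\Omega$, the stochastic gradient $g$ satisfies $\mathbb Eg\in\partial F(w)$ and $\mathbb E[gg^T]\preceq\sigma^2I$.

The last condition bounds the second moment, so $\sigma$ now also bounds the Lipschitz constant of $F$.

Place the origin at a starting point $w_0\in\Omega$. To *poll worker $i$ at $v\in\mathbb R^d$*, the master sends the projection $w=\Pi_\Omega v$ and asks for the gradient $g$ on one fresh sample. It records
$$\tilde g=g+\max\{0,-\langle g,a\rangle\}\,a,\qquad a=\frac{v-w}{\|v-w\|},\tag{4}$$
with $a=0$ if $v=w$.

**Algorithm 2: Descent with a shared preconditioner**

*Parameters:* step length $\eta$, $\tau=4\sigma^2n(d+2m)$ and $\gamma=n/(n+1)$.

1. Set $S_i=0$ and $c_i=2\tau$ for all $i$, and set $\nu=1$. At every moment, write
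$$M=\sum_j\frac{S_jS_j^T}{c_j-\tau},\qquad\varphi(\nu)=\operatorname{tr}(\nu I-M)^{-1}-\frac d\nu.$$
2. For $t=1,\dots,n$ and, within each pass, $i=1,\dots,m$:
   - Set $B=\big(\nu I-\sum_{j\ne i}S_jS_j^T/(c_j-\tau)\big)^{-1}$ and $x=S_i^TBS_i$.
   - Poll worker $i$ at $v=-2\eta\gamma^t\,c_iBS_i/(\tau+x)$. Call the projected point $w_{i,t}$.
   - Set $S_i\leftarrow S_i+\tilde g$, and then $c_i\leftarrow c_i(\tau+S_i^TBS_i)/(\tau+x)$.
   - If $\varphi(\nu)>2m$, raise $\nu$ to a value with $m\le\varphi(\nu)\le2m$.
3. Set $\bar w_i=\frac1n\sum_tw_{i,t}$. Combine $\bar w_1,\dots,\bar w_m$ using the trusted data, by the procedure of Lemma 5.

Each worker has a personal model, and the other workers affect it only through $B$. The weights $c_i$ keep $\operatorname{tr}B\le d+2m$ under any attack, which limits the effect of noise. They also keep $M$ bounded. This forces the honest weights to grow when the honest gradient sums agree. In turn, a weight can grow by more than a constant factor in expectation only if that worker's model makes progress.

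For $\beta>0$, define
$$V(\beta)=\sigma^2\left(\frac d{\alpha mn}+\frac\beta n+\frac{\ln(2/\alpha)}N\right).$$

**Theorem 5.** *Suppose that Assumption 2 holds.*

*(a) With a suitable $\eta$, Algorithm 2 satisfies*
$$\mathbb EF(\hat w)-F^*\lesssim R\sqrt{V(1/\alpha)}.$$
*If $F$ is $\lambda$-strongly convex, a restarted version satisfies $\mathbb EF(\hat w)-F^*\lesssim V(1/\alpha)/\lambda$. Both run in polynomial time, given projections onto $\Omega$.*

*(b) There is a protocol, not claimed to be efficient, with*
$$\mathbb EF(\hat w)-F^*\lesssim R\sqrt{V(\ln(2/\alpha))}.$$

The computational part of our last result uses the following conjecture.

**Conjecture** (Bipartite planted clique; Brennan and Bresler 2020). Let $m$ and $d$ be polynomially related, $k_1=o(\sqrt m)$ and $k_2=o(\sqrt d)$. No randomized polynomial time test distinguishes, with vanishing error, a uniform $m\times d$ sign matrix from one in which a random $k_1\times k_2$ submatrix is set to $+1$.

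**Theorem 6.** *Consider linear losses on a ball, satisfying Assumption 2.*

*(a) For $\alpha\le1/2$, every protocol has worst case expected excess risk at least a constant times*
$$\sigma R\min\left\{1,\ \sqrt{\frac d{\alpha mn+N}}+\sqrt{\frac{\min\{d,\ln(1/\alpha)\}}N}\right\}.\tag{5}$$

*(b) Fix $1<c\le2$ and $0<\epsilon<(c-1)/8$. Let $m=\lceil d^c\rceil$, $h=\lceil m^{1/2-\epsilon}\rceil$ and $n=N=d$. Under the conjecture, no polynomial time protocol guarantees expected excess risk $\sigma Rd^{1/4-\epsilon}/\sqrt n$ for all large $d$.*

For $\alpha\le1/2$, Theorems 5 and 6 give three conclusions.

- If $N\le n$, then **(5) is the minimax rate for all $m$ and $d$**. When $d<\ln(1/\alpha)$, stochastic gradient descent on the trusted data attains it. Otherwise Theorem 5(b) does.
- If $m\le d$ and $N\le\alpha mn$, then **Algorithm 2 attains (5) in polynomial time**, because $1/(\alpha n)\le d/(\alpha mn)$.
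- In the setting of Theorem 6(b), the minimax rate is $\sigma Rd^{1/2-c/4+c\epsilon/2}/\sqrt n$. Under the conjecture, efficient protocols miss it by a polynomial factor.

## 6 Conclusion

When a model has more parameters than there are workers, a Byzantine majority need not reduce the statistical value of the honest data. Its only cost in the rate is the error of estimating $\ln(1/\alpha)$ parameters from the trusted set. This requires honest workers to keep some samples unused while the protocol runs.

The results have limits. Algorithm 2 needs $mn$ sequential exchanges, while the parallel Algorithm 1 has a factor $\ln^2m$ in its second term. We do not determine the exact rate when both $m>d$ and $N>n$. We also do not treat strong contamination, where $H$ is chosen after the data are seen. The work is theoretical and reports no experiments.

## References

- Alistarh, D.; Allen-Zhu, Z.; Li, J. 2018. Byzantine stochastic gradient descent. *NeurIPS*.
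- Batson, J.; Spielman, D.; Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Blanchard, P.; El Mhamdi, E.; Guerraoui, R.; Stainer, J. 2017. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*.
- Brennan, M.; Bresler, G. 2020. Reducibility and statistical-computational gaps from secret leakage. *COLT*.
- Cao, X.; Lai, L. 2019. Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers. *IEEE Trans. Signal Process.*
- Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré*.
- Cesa-Bianchi, N.; Mansour, Y.; Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Charikar, M.; Steinhardt, J.; Valiant, G. 2017. Learning from untrusted data. *STOC*.
- Chen, Z.; Compton, S.; Kane, D.; Li, J. 2025. High-accuracy list-decodable mean estimation. arXiv:2511.17822.
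- Cherapanamjeri, Y.; Mohanty, S.; Yau, M. 2020. List decodable mean estimation in nearly linear time. *FOCS*.
- Christiano, P. 2016. Collaborative prediction with expert advice. arXiv:1603.06265.
- Cutkosky, A. 2020. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.
- Das, A.; Jain, A.; Kong, W.; Sen, R. 2023. Efficient list-decodable regression using batches. *ICML*.
- Diakonikolas, I.; Kane, D.; Stewart, A. 2018. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.
- Diakonikolas, I.; Kane, D.; Kongsgaard, D.; Li, J.; Tian, K. 2021. List-decodable mean estimation in nearly-PCA time. *NeurIPS*.
- Diakonikolas, I.; Kane, D.; Karmalkar, S.; Liu, S.; Pittas, T. 2025. Batch list-decodable linear regression via higher moments. arXiv:2503.09802.
- Hazan, E.; Kale, S. 2014. Beyond the regret minimization barrier. *JMLR*.
- Lai, K.; Rao, A.; Vempala, S. 2016. Agnostic estimation of mean and covariance. *FOCS*.
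- Liu, W.; Huang, T.; Zhang, P.; Ke, Z.; Min, M.; Zhao, P. 2023. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.
- Locantore, N.; et al. 1999. Robust principal component analysis for functional data. *Test*.
- Lugosi, G.; Mendelson, S. 2019. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*
- Ma, Z.; Wu, Y. 2015. Computational barriers in minimax submatrix detection. *Ann. Statist.*
- McMahan, B.; et al. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Orabona, F.; Pál, D. 2016. Coin betting and parameter-free online learning. *NeurIPS*.
- Su, L.; Xu, J. 2018. Securing distributed machine learning in high dimensions. arXiv:1804.10140.
- Xie, C.; Koyejo, S.; Gupta, I. 2019. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*.
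- Yin, D.; Chen, Y.; Ramchandran, K.; Bartlett, P. 2018. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*.
- Zhu, B.; et al. 2023. Byzantine-robust federated learning with optimal statistical rates. *AISTATS*.

# Appendix

## A Related Work

**Robust mean estimation.** Charikar, Steinhardt and Valiant (2017) introduced semi-verified learning and connected it to list decoding. Under bounded covariance, efficient list decoders have squared error $O(1/\alpha)$ times the operator norm of the inliers' empirical covariance (Cherapanamjeri, Mohanty and Yau 2020; Diakonikolas et al. 2021). Gaussian inliers allow better accuracy, given many more samples than dimensions (Diakonikolas, Kane and Stewart 2018; Chen et al. 2025).

Algorithm 1 takes recursive dimension halving from Lai, Rao and Vempala (2016), who used it against a minority of outliers. Its normalization is spherical PCA (Locantore et al. 1999). Using trusted data inside a learned subspace follows Liu et al. (2023). Step (4) ends with a standard median-of-means comparison (see Lugosi and Mendelson 2019).

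**Learning with a dishonest majority.** Charikar, Steinhardt and Valiant (2017) treat convex losses through a uniform spectral bound on the honest gradients. They also assign each data point its own parameter within a shared ellipsoid. Das et al. (2023) and Diakonikolas et al. (2025) study linear regression from untrusted batches.

Christiano (2016) bounds the total regret of an unknown honest coalition in prediction with finitely many experts. The protocol of Theorem 5(b) adapts that idea to a continuum of experts and heavy tailed gradients. Its reweighting rule combines ideas of Cesa-Bianchi, Mansour and Stoltz (2007) and Catoni (2012). A direct implementation of this approach takes time exponential in $d$, which Algorithm 2 avoids.

Algorithm 2 draws on the barrier method of Batson, Spielman and Srivastava (2012) and on coin betting (Orabona and Pál 2016). Rule (4) is due to Cutkosky (2020), and the restarts follow Hazan and Kale (2014). Theorem 6(b) uses a Bernoulli-to-Gaussian map in the manner of Ma and Wu (2015).

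## B Comparison with One-Round Methods

For Gaussian data and $h\ge2$, the empirical covariance of the honest local means has norm of order $(\sigma^2/n)(1+d/h)$. One-round methods multiply this by $1/\alpha$. The table shows the resulting squared errors divided by $\sigma^2$.

| Method | Rounds | Bound |
|---|---|---|
| Liu et al. (2023) | 1 | $\frac d{\alpha^2mn}+\frac1{\alpha n}+\frac1{\alpha N}$ |
| List decoding, then selection | 1 | $\frac d{\alpha^2mn}+\frac1{\alpha n}+\frac{\ln(2/\alpha)}N$ |
| Theorem 1(b) | $O(\ln m)$ | $\frac d{\alpha mn}+\frac{\ln^2m}{\alpha n}+\frac{\ln(2/\alpha)}N$ |

For $m\gtrsim d/\alpha$, the one-round bounds have a better middle term than Theorem 1. Theorem 5(a) has no such logarithmic loss. Our proofs do not rely on any of these earlier bounds.

## C Proof of Theorem 1

**Part (a).** The range of $P_{k+1}$ lies in the range of $P_k$, and $P_{K+1}=0$. Hence $I-P_1$ and $D_k=P_k-P_{k+1}$, for $1\le k\le K$, are mutually orthogonal projections that sum to $I$. Therefore
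$$\|\hat\mu-\mu\|^2=\|(I-P_1)\mu\|^2+\sum_{k=1}^K\|D_k(C_k-\mu)\|^2.\tag{6}$$

Let $\bar Y_k=\frac1h\sum_{i\in H}Y_{i,k}$. Since $(I-P_1)\bar Y_0=0$, the first term is at most $\|\bar Y_0-\mu\|^2$. The latter has expectation $\operatorname{tr}\Sigma/(hn_0)$.

Fix $k\ge1$. Since $D_kP_k=D_k$,
$$D_k(C_k-\mu)=D_k(\bar Y_k-\mu)-\frac1hD_k\sum_{i\in H}y_i.\tag{7}$$
Every unit vector $u$ in the range of $D_k$ satisfies
$$u^TA_ku\le\frac{\operatorname{tr}A_k}{p_{k+1}+1}\le\frac{2m}{p_k}.$$
By Cauchy–Schwarz, $\big(\sum_{i\in H}\langle u,y_i\rangle\big)^2\le(u^TA_ku)\sum_{i\in H}\|y_i\|^2$. So, whatever the Byzantine workers send,
$$\Big\|D_k\sum_{i\in H}y_i\Big\|^2\le\frac{2m}{p_k}\sum_{i\in H}\|y_i\|^2.\tag{8}$$

The projection $P_k$ has rank at most $p_k$ and is determined before round $k$. It is therefore independent of $C_k$ and of the honest replies in that round. For $i\in H$, the vector $Y_{i,k}$ is either equal to $C_k$ or independent of it. It follows that
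$$\mathbb E\|y_i\|^2\le\frac{2\sigma^2p_k}{n_1},\qquad \mathbb E\|D_k(\bar Y_k-\mu)\|^2\le\mathbb E\|P_k(\bar Y_k-\mu)\|^2\le\frac{\sigma^2p_k}{hn_1}.$$
With (7) and (8), this gives
$$\mathbb E\|D_k(C_k-\mu)\|^2\le\frac{2\sigma^2(p_k+4m)}{hn_1}.$$
Substituting into (6) and using $\sum_kp_k\le2m$ proves (2).

**Part (b).** Let $r^2$ be the right side of (2). We exclude three events.

1. No sampled worker is honest. This has probability at most $e^{-4}<0.02$.
2. The candidate $v_*$ of the first honest sampled worker has $\|v_*-\mu\|>5r$. By (a) and Markov's inequality, this has probability at most $0.04$.
3. Some direction has $|t_u-\langle\mu,u\rangle|>\zeta:=2\sigma/\sqrt{\lfloor N/b\rfloor}$. The directions are independent of the trusted data. By Chebyshev's inequality, each block errs by more than $\zeta$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, this event has probability at most $J^2e^{-b/8}\le0.04$.

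Outside these events, the score of $v_*$ is at most $5r+\zeta$, and so is the score of $\hat\mu$. Comparing them along the direction that joins them gives $\|\hat\mu-v_*\|\le2(5r+\zeta)$. Thus $\|\hat\mu-\mu\|\le15r+2\zeta$, which implies (3). ∎

## D Proof of Theorem 2

**Lemma 1.** *Let $\alpha\le1/2$, and let $(p,n_*)$ be either $(d,hn+N)$ or $(\min\{d,\lfloor\log_2(1/\alpha)\rfloor\},N)$. Let $\xi$ be uniform on $\{\pm1\}^p$, padded with zeros, and let $Q=\mathcal N(\delta\xi,\sigma_0^2I)$ with $0<\delta\le\sigma_0/(2\sqrt{n_*})$. There are a choice of $H$ and an attack, both independent of the samples, under which every protocol guesses each of the $p$ signs wrongly with probability at least $0.3$.*

*Proof.* In the first case, the Byzantine workers send zeros. The protocol then depends on at most $n_*$ samples from $Q$.

In the second case, form $2^p$ disjoint groups of $h$ workers, indexed by sign vectors $\xi'$. Group $\xi'$ follows the protocol on samples from $\mathcal N(\delta\xi',\sigma_0^2I)$, and any remaining workers send zeros. Let $H$ be group $\xi$. The joint law of the workers' data does not depend on $\xi$, so only the $n_*=N$ trusted samples carry information.

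In both cases, the best guess of $\xi_j$ is the sign of coordinate $j$ of the mean of the $n_*$ samples. It fails with probability at least $\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal distribution function. ∎

Take $\sigma_0=\sigma$ and $\delta=\sigma/(2\sqrt{n_*})$, and guess $\xi$ by the signs of $\hat\mu$. The fraction of wrong signs has mean at least $0.3$. So it exceeds $1/8$ with probability at least $(0.3-1/8)/(7/8)=0.2$. In that event,
$$\|\hat\mu-\mu\|^2\ge\frac{p\delta^2}8=\frac{\sigma^2p}{32n_*}.$$
Choose the case with the larger $p/n_*$, and fix the worst $\xi$. ∎

## E Proof of Theorem 3

We construct one random dataset with many overlapping sets of workers, each distributed exactly like an honest set.

**Workers.** Let $\ell=\lfloor\log_4h\rfloor\ge4$, and let $\mathbb F$ be the field of order $q=2^\ell$. Let $r$ be the largest power of two with $r\le1/(4\alpha)$. Since $h\ge\alpha^{-2}$, we have $r\le q$. Fix an additive subgroup $E\subseteq\mathbb F$ of size $r$.

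Let $h'\in[h,2h)$ be a multiple of $q^2$. Let $U$ consist of $h'/q^2$ labelled copies of every pair $(a,b)\in\mathbb F^2$. A *pattern* is a function $\pi:E\to\{\pm1\}$ equal to plus or minus a character of $E$. Create one worker for each pair $(u,\pi)$ with $u\in U$. This uses $2rh'\le m$ workers. The others send zeros.

Let $\chi_\omega$, for $\omega\in\mathbb F$, be the additive characters of $\mathbb F$. For $u=(a,b)$, the function $\pi_{u,\omega}(z)=\chi_\omega(a+bz)$ is a pattern. Define
$$H_\omega=\{(u,\pi_{u,\omega}):u\in U\}.$$

Let $W$ be the $h'\times q$ matrix with entries $W_{u,v}=|\{z\in E:a+bz=v\}|$. For uniform $(a,b)$, the values $a+bz$ are uniform and pairwise independent. Hence
$$W\mathbf 1=r\mathbf 1,\qquad W^TW=h'\left(\frac rqI+\frac{r(r-1)}{q^2}\mathbf 1\mathbf 1^T\right).\tag{9}$$

**Data.** Set $\ell'=\min\{\ell,\lfloor d/8\rfloor\}\ge4$, and define
$$s^2=\sigma^2\min\left\{\frac r{h'n},\frac{\ell'}{4Nd}\right\},\qquad \Pi=I-\frac{\mathbf 1\mathbf 1^T}q,\qquad\Gamma=\frac{s^2q}{r^2}W\Pi W^T.$$
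By (9), $\|\Gamma\|=s^2h'/r\le\sigma^2/n$.

We generate the $d$ coordinates independently, as follows. Draw independent vectors $\theta\sim\mathcal N(0,s^2I_q)$ and $G\sim\mathcal N(0,\frac{\sigma^2}nI_{h'}-\Gamma)$. Give worker $(u,\pi)$, where $u=(a,b)$, the local mean
$$X_{u,\pi}=G_u+\frac{\sqrt q}r\sum_{z\in E}\pi(z)\theta_{a+bz}.$$
Also define $\mu_\omega=q^{-1/2}\sum_v\chi_\omega(v)\theta_v$. This is an orthogonal transform of $\theta$, so the $\mu_\omega$ are independent $\mathcal N(0,s^2)$ variables.

Write $\theta^\omega_v=\chi_\omega(v)\theta_v$. The vector of local means on $H_\omega$ is
$$G+\frac{\sqrt q}rW\theta^\omega=\mu_\omega\mathbf 1+G+\frac{\sqrt q}rW\Pi\theta^\omega.$$
The last term is $\mathcal N(0,\Gamma)$ and is independent of $(\mu_\omega,G)$. Thus, given $\mu_\omega$, the local means on $H_\omega$ are independent $\mathcal N(\mu_\omega,\sigma^2/n)$.

From now on, $X_{u,\pi}$ and $\mu_\omega$ denote the full $d$ dimensional vectors. A worker with local mean $X$ receives the samples $X+\xi_j-\bar\xi$ for $j\le n$, where the $\xi_j\sim\mathcal N(0,\sigma^2I)$ are fresh and $\bar\xi$ is their mean. Given $\mu_\omega$, all samples on $H_\omega$ are then independent $\mathcal N(\mu_\omega,\sigma^2I)$.

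**Attack.** Draw $\omega$ uniformly from a fixed subset of $\mathbb F$ of size $2^{\ell'}$. Draw the true mean from $\mathcal N(0,s^2I)$, and let $H$ consist of $h$ members of $H_\omega$. The adversary draws all other datasets from the law above, conditioned on $\mu_\omega$ being the true mean and on the honest local means. Its workers then follow the protocol.

The joint law of $\theta$ and all the workers' data does not depend on $\omega$. Reveal all of these to the master. Only the trusted samples then carry information about $\omega$. The expected conditional mutual information is at most
$$\frac{N\,\mathbb E\|\mu_\omega\|^2}{2\sigma^2}=\frac{Ns^2d}{2\sigma^2}\le\frac{\ell'}8.$$
By Fano's inequality, any guess of $\omega$ is correct with probability at most $(\ell'/8+\ln2)/(\ell'\ln2)<0.44$.

The Chernoff bound gives $\Pr(\chi_d^2\le d/4)\le(e^{3/4}/4)^{d/2}\le e^{-0.3d}$. So all candidate means have pairwise squared distance greater than $s^2d/2$, except with probability at most $4^{d/8}e^{-0.3d}<0.02$. When they do, an estimate with squared error at most $s^2d/8$ identifies $\omega$.

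Hence the squared error exceeds $s^2d/8$ with probability at least $1/2$. Finally, $r/h'\ge1/(16\alpha^2m)$ and $\ell'\asymp\min\{d,\ln h\}$. Fixing the worst $\omega$ and the worst true mean completes the proof. ∎

## F Proof of Theorem 4

Let $\hat g_t$ be the aggregate at $w_t$. The samples used in step $t$ are independent of $w_t$, so (2) gives $\mathbb E\|\hat g_t-\nabla F(w_t)\|^2\le48T\mathcal E$. By smoothness,
$$F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|^2}{2L}+\frac{\|\hat g_t-\nabla F(w_t)\|^2}{2L}.$$
Take expectations and sum over $t$. ∎

## G Proof of Theorem 5

We first record two properties of (4). For $u\in\Omega$, we have $\langle a,w-u\rangle\ge0$. Also $\langle\tilde g,a\rangle\ge0$. Therefore
$$\langle\tilde g,v-u\rangle\ge\langle\tilde g,w-u\rangle\ge\langle g,w-u\rangle.$$
Moreover, $|\langle\tilde g,z\rangle|\le|\langle g,z\rangle|+|\langle g,a\rangle|\,\|z\|$ for every $z$. Write $\mathbb E'$ for expectation conditional on the history before a poll. For an honest worker, we obtain
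$$\mathbb E'\langle\tilde g,v-w^*\rangle\ge F(w)-F^*,\qquad\mathbb E'[\tilde g\tilde g^T]\preceq4\sigma^2I.\tag{10}$$

### G.1 The personal models

**Lemma 2.** *For arbitrary replies, before and after every step of Algorithm 2, we have $c_j>\tau$ for all $j$, $M\prec\nu I$ and $1\le\nu<2$. Every preconditioner satisfies $B\succ0$ and $\operatorname{tr}B\le d+2m$.*

*Proof.* We use induction and the potential
$$\Psi=m\nu-\ln\det(I-M/\nu)+\sum_j\ln\frac{c_j}{c_j-\tau}.$$
Initially $\Psi=m(1+\ln2)$.

Consider the update of worker $i$. The matrix $B$ is positive definite by the induction hypothesis, and it does not depend on $(S_i,c_i)$. The conditions $c_i>\tau$ and $M\prec\nu I$ together are equivalent to
$$\rho:=\frac{\tau+S_i^TBS_i}{c_i}<1.$$
By the matrix determinant lemma, the part of $\Psi$ that depends on $(S_i,c_i)$ is
$$-\ln\left(1-\frac{S_i^TBS_i}{c_i-\tau}\right)+\ln\frac{c_i}{c_i-\tau}=-\ln(1-\rho).$$
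The update preserves $\rho$. Hence it preserves both conditions and the value of $\Psi$.

Next, $\varphi$ is continuous and nonincreasing, it tends to zero, and $\partial\Psi/\partial\nu=m-\varphi(\nu)$. The algorithm raises $\nu$ only through values where $\varphi\ge m$. So $\Psi$ never increases. Its three terms are nonnegative, which gives $\nu\le1+\ln2$.

Finally, at the start of a step we have $B\preceq(\nu I-M)^{-1}$ and $\varphi(\nu)\le2m$. Thus $\operatorname{tr}B\le d/\nu+2m$. ∎

**Lemma 3.** *The personal models of Algorithm 2 satisfy*
$$\frac1h\sum_{i\in H}\mathbb EF(\bar w_i)-F^*\le8\eta\sigma^2(d+2m)+\frac{e\|w^*-w_0\|^2}{2\eta hn}.\tag{11}$$

*Proof.* Recall that $w_0=0$. Consider the poll of an honest worker $i$ in pass $t$. Let $c$ and $c'$ be its weights before and after the poll. Expanding the update gives
$$\eta\gamma^tc'+\langle\tilde g,v\rangle=\eta\gamma^tc\left(1+\frac{\tilde g^TB\tilde g}{\tau+x}\right).$$
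By (10) and Lemma 2, $\mathbb E'[\tilde g^TB\tilde g]\le4\sigma^2(d+2m)=\tau/n$. Hence
$$\mathbb E'\big[\eta\gamma^tc'+\langle\tilde g,v\rangle\big]\le\eta\gamma^{t-1}c.$$
All terms are integrable by induction, because $\|BS_i\|/(\tau+x)\le\sqrt{(d+2m)/\tau}$.

Let $c_i$ and $S_i$ now denote the final values. Summing over $t$ and using $\gamma^n\ge1/e$, we get
$$\mathbb E\sum_t\langle\tilde g_{i,t},v_{i,t}\rangle\le2\eta\tau-\frac\eta e\,\mathbb Ec_i.\tag{12}$$
By Cauchy–Schwarz and $M\preceq2I$,
$$-\sum_{i\in H}\langle S_i,w^*\rangle\le\Big(2\|w^*\|^2\sum_{i\in H}c_i\Big)^{1/2}\le\frac\eta e\sum_{i\in H}c_i+\frac{e\|w^*\|^2}{2\eta}.\tag{13}$$
Sum (12) over $H$ and add the expectation of (13). The weights cancel, leaving
$$\mathbb E\sum_{i\in H}\sum_t\langle\tilde g_{i,t},v_{i,t}-w^*\rangle\le2\eta\tau h+\frac{e\|w^*\|^2}{2\eta}.$$
Divide by $hn$, and apply (10) and convexity. ∎

### G.2 Combining the models

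**Lemma 4.** *Let $\pi$ be a probability measure with mean $v$ on a convex set of diameter at most $D$. Let $\mathbb E[gg^T]\preceq s^2I$, and let $\kappa>0$ satisfy $\kappa sD\le1/2$. Define*
$$y(u)=\kappa\langle g,v-u\rangle,\qquad r(u)=1+y(u)+y(u)^2-\kappa^2s^2\|v-u\|^2,\qquad\tilde r=\frac r{\int r\,d\pi}.$$
*For every $u$ in the set, $r(u)\ge1/2$ whatever the value of $g$, and*
$$\mathbb E\ln\tilde r(u)\ge\kappa\,\mathbb E\langle g,v-u\rangle-3\kappa^2s^2\|v-u\|^2.$$

*Proof.* Put $z=\kappa^2s^2\|v-u\|^2\le1/4$. Since $1+y+y^2\ge3/4$, we have $r\ge1/2$ and $\ln r\ge\ln(1+y+y^2)-2z$. Since $(1+y+y^2)(1-y+y^2)\ge1$,
$$\ln(1+y+y^2)\ge-\ln(1-y+y^2)\ge y-y^2.$$
As $\mathbb Ey^2\le z$, it follows that $\mathbb E\ln r\ge\mathbb Ey-3z$. Finally, $\int y\,d\pi=0$, so $\mathbb E\int r\,d\pi\le1$. By Jensen's inequality, $\mathbb E\ln\int r\,d\pi\le0$. ∎

**Lemma 5.** *Given $\bar w_1,\dots,\bar w_m\in\Omega$ and $N$ fresh trusted samples, the master can compute in polynomial time a point $\hat w$ with*
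$$\mathbb EF(\hat w)\le\frac1h\sum_{i\in H}F(\bar w_i)+4\sigma R\sqrt{\frac{\ln(2/\alpha)}N}.$$
*If $F$ is $\lambda$-strongly convex, the last term can be replaced by $6\sigma^2\ln(1/\alpha)/(\lambda N)$.*

*Proof.* Start with uniform weights $\pi_1$ on the $m$ candidates. For $t=1,\dots,N$, evaluate a trusted gradient at the weighted mean $z_t$, and set $\pi_{t+1}=\tilde r\pi_t$ using Lemma 4 with $s=\sigma$. Return $\hat w=\frac1N\sum_tz_t$.

By concavity, $\frac1h\sum_{i\in H}\ln(m\pi_{N+1}(i))\le\ln(1/\alpha)$. Lemma 4 therefore gives
$$\frac1h\sum_{i\in H}\sum_t\mathbb E\left[F(z_t)-F(\bar w_i)+\Big(\frac\lambda2-3\kappa\sigma^2\Big)\|z_t-\bar w_i\|^2\right]\le\frac{\ln(1/\alpha)}\kappa,$$
where $\lambda=0$ in the convex case.

In the convex case, take $\kappa=\sqrt{\ln(2/\alpha)/N}/(2\sigma R)$. This is admissible if $N\ge\ln(2/\alpha)$. Otherwise the claim follows from $F-F^*\le\sigma R$.

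In the strongly convex case, the mean gradients have norm at most $\sigma$, so $\Omega$ has diameter at most $2\sigma/\lambda$. Hence $\kappa=\lambda/(6\sigma^2)$ is admissible, and it cancels the quadratic term. ∎

### G.3 Proof of part (a)

For convex $F$, combine Lemmas 3 and 5 with $\eta=R/\big(\sigma\sqrt{hn(d+2m)}\big)$.

For strongly convex $F$, use $p=\lfloor\log_2\min\{n,N\}\rfloor$ phases. Phase $k$ starts from the previous output and runs Algorithm 2 on fresh samples, with
$$n_k=\lfloor2^{k-p-1}n\rfloor,\qquad N_k=\lfloor2^{k-p-1}N\rfloor,\qquad\eta_k=\frac{4e}{\lambda hn_k}.$$
Let $\Delta_k$ be the expected excess risk after phase $k$. Since $\|w-w^*\|^2\le2(F(w)-F^*)/\lambda$, Lemmas 3 and 5 give, for an absolute constant $C$,
$$\Delta_k\le\frac{\Delta_{k-1}}4+C\,2^{p-k}\,\frac{V(1/\alpha)}\lambda.$$
Therefore $\Delta_p\le4^{-p}\Delta_0+2CV(1/\alpha)/\lambda$. We conclude using $\Delta_0\le2\sigma^2/\lambda$ and $4^{-p}\sigma^2\lesssim V(1/\alpha)$.

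### G.4 Proof of part (b)

Put $\Lambda=d+h\ln(e/\alpha)$. We may assume $\Lambda\le hn$, since otherwise the bound is trivial.

The master maintains a distribution on pairs $(A,u)$, where $A\subseteq[m]$ has size $h$ and $\|u\|\le2R$. Initially it is uniform. The master makes $n$ passes over the workers.

When it reaches worker $i$, let $\pi$ be the law of $u$ conditional on $i\in A$. The master polls $i$ at the mean $v$ of $\pi$. It then multiplies the density of every pair with $i\in A$ by $\tilde r(u)$. Here Lemma 4 is applied to $\tilde g$ with
$$s=2\sigma,\qquad D=4R,\qquad\kappa=\frac1{16\sigma R}\sqrt{\frac\Lambda{hn}}.$$
This update preserves positivity and total mass for every reply, honest or not.

Consider the set $\{H\}\times\{u:\|u-w^*\|\le R\}$. Its initial probability is $\binom mh^{-1}2^{-d}\ge e^{-\Lambda}$, and its final probability is at most one. Only polls of honest workers change its density. By Jensen's inequality, the average of $\sum_{i\in H}\sum_t\ln\tilde r_{i,t}(u)$ over this set is at most $\Lambda$.

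The average of $u$ over the set is $w^*$. Hence Lemma 4 and (10) give
$$\frac1h\sum_{i\in H}\mathbb EF(\bar w_i)-F^*\le\frac\Lambda{\kappa hn}+192\kappa\sigma^2R^2=28\sigma R\sqrt{\frac\Lambda{hn}},$$
where $\bar w_i$ is the average of the points sent to worker $i$. Apply Lemma 5. ∎

## H Proof of Theorem 6

Let $f(w,Z)=-\langle Z,w\rangle$, and let $\Omega$ be the ball of radius $\rho=R/2$ about the origin.

**Part (a).** Apply Lemma 1 with $\sigma_0=\sigma/2$ and $\delta=\sigma/\big(4\sqrt{\max\{n_*,p\}}\big)$. Assumption 2 holds, and $w^*=\rho\xi/\sqrt p$. For $w\in\Omega$,
$$F(w)-F^*\ge\frac{\delta\sqrt p}{2\rho}\|w-w^*\|^2\ge\frac{\delta\rho}{2\sqrt p}\,\big|\{j\le p:w_j\xi_j\le0\}\big|.$$
The expected excess risk is therefore at least
$$0.15\,\delta\rho\sqrt p\gtrsim\sigma R\min\{1,\sqrt{p/n_*}\}.$$
The two cases of Lemma 1 give (5).

**Part (b).** Take $R=2$ and $\sigma^2=2$, and suppose that such a protocol exists. We test an $(m+1)\times d$ sign matrix for a planted $(h+1)\times k$ submatrix, where $k=\lceil d^{1/2-\epsilon}\rceil$.

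Let $\phi$ be the standard normal density and put $\theta=1/\big(4\sqrt{\ln(md)}\big)$. Replace each $+1$ by a draw from $\mathcal N(\theta,1)$. Replace each $-1$ by a draw from the density proportional to $(2\phi(x)-\phi(x-\theta))_+$. For a uniform sign, the total variation distance of the result from $\mathcal N(0,1)$ is at most
$$\int(\phi(x-\theta)-2\phi(x))_+\,dx\le\exp\left(-\tfrac12\big(\tfrac{\ln2}\theta-\tfrac\theta2\big)^2\right)=o\!\left(\frac1{md}\right).$$
We may therefore treat the new matrix $X$ as having independent unit variance Gaussian entries, with mean $\theta$ on the planted submatrix and zero elsewhere.

Let $G$ be a fresh standard Gaussian matrix. Given the planted positions, $Y=(X+G)/\sqrt2$ and $Y'=(X-G)/\sqrt2$ are independent. From each row $Y_j$, create $n$ samples $Y_j/\sqrt n+\xi_t-\bar\xi$, using fresh standard Gaussian vectors $\xi_t$.

Let $S$ be the set of planted columns. A planted row yields independent $\mathcal N(\mu,I)$ samples with $\mu=\theta\mathbf 1_S/\sqrt{2n}$. Since $\|\mu\|\le1$, Assumption 2 holds.

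For each $j$, run the protocol with row $j$ as the master and the other rows as the workers. Call the output $\hat w_j$. Declare "planted" if
$$\max_j\langle Y_j',\hat w_j\rangle>\ln m.$$

If nothing is planted, each inner product is conditionally a centered Gaussian with variance at most one. The test errs with probability $o(1)$.

If row $j$ is planted, the protocol receives a valid instance with $h$ honest workers. Since $\sqrt n\|\mu\|=\theta\sqrt{k/2}\gg d^{1/4-\epsilon}$, Markov's inequality gives $\langle\hat w_j,\mu\rangle\ge\|\mu\|/2$ with probability $1-o(1)$. Then $\langle Y_j',\hat w_j\rangle$ has conditional mean at least $\theta\sqrt{k/8}\gg\ln m$ and variance at most one. The test again errs with probability $o(1)$, contradicting the conjecture. ∎
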